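# Nesterov Acceleration from Index Selection Alone in Federated Learning with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated clients commonly upload $K$ of their $d$ gradient coordinates and keep the rest in a residual. The standard analysis of this error-feedback mechanism gives $\tilde O(\kappa d/K)$ rounds at condition number $\kappa$, for every contractive selection rule and every number $N$ of clients. We show that the selection rule alone can make error feedback an accelerated method. Our rule, Echo-$K$, draws $K/2$ random coordinates per round and sends each of them in two consecutive rounds. It uses no momentum, rescaling or control variate. For smooth convex clients with a strongly convex average and arbitrarily different data, unmodified EF21 with Echo-$K$ needs $\tilde O(1/\delta+\kappa\delta+\kappa/(N\delta))$ rounds, where $\delta=K/d$. When $N\ge\kappa$ and $\delta\asymp\kappa^{-1/2}$, this is $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(d)$ uploaded coordinates per client in total. We also prove acceleration for unequal budgets and for classical residual accumulation. In contrast, Top-$K$ and Periodic-$K$ need $\Omega(\kappa/\delta)$ rounds for every $N$, at any step size that is safe on the problem class.

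## I. Introduction

Federated learning (FL) trains a model on data that stay with many clients, and the uplink often determines its running time. A common remedy is sparsification with error feedback. Each client sends $K$ coordinates, stores what it withheld, and adds the stored residual to its next update [2], [3].

This mechanism leaves open which coordinates to send. Liu et al. [1] study that decision in federated knowledge distillation (FedKD). They observe that the ranking of Top-$K$, Random-$K$ and Periodic-$K$ changes with the model and the budget, and they let each client choose by a bandit algorithm. Their convergence theorem assumes bounded residuals and gives one rate for all three strategies.

The wider theory gives little more guidance. It describes a strategy by the error it leaves in a single round, a measure that Top-$K$ minimizes. Under this description, a budget $\delta=K/d$ multiplies the number of rounds by $1/\delta$, and additional clients do not help [5], [6].

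**Key Question:** With the budget and the error-feedback recursion held fixed, can the choice of coordinates change the order of the training time, and what should clients choose?

The answer depends on when each coordinate is sent. Averaged over many clients, withheld gradients act as a momentum term whose shape is set by the transmission times. Sending each random coordinate twice in a row produces Nesterov's momentum. The compressed method can then take fewer rounds than gradient descent with no compression.

The main difficulty is that the second transmission is biased: the first one has already moved the model. This dependence must be controlled at step sizes up to $1/\delta^2$ times larger than the standard analysis allows.

Our contributions are the following.

- **Acceleration by Index Selection.** Echo-$K$ gives EF21 a round complexity of $\tilde O(1/\delta+\kappa\delta+\kappa/(N\delta))$, with no assumption on data similarity or residual size. Clients may have different budgets (Theorem 1). To our knowledge, this is the first accelerated rate for an error-feedback method without explicit momentum.
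- **Classical Residual Accumulation.** The same rule accelerates the recursion used in [1], and it divides the error caused by compression by $N$ (Theorem 2).
- **Separation of Strategies.** If a constant fraction of the clients uses Top-$K$ or Periodic-$K$, the system needs $\Omega(\kappa/\delta)$ rounds at every safe step size, whatever the others use. The step-size range of Theorem 1 is tight for a common budget (Theorem 3).

Section II discusses earlier work and Section III fixes the model. Section IV presents Echo-$K$ and its guarantees, Section V gives the lower bounds, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

We review error feedback first and then acceleration under compression.

### A. Gradient Compression with Error Feedback

Residual accumulation was introduced to distributed training by Seide et al. [2]. It was analyzed in [3], and for heterogeneous data in [4]. EF21 [5] converges exactly on heterogeneous data in $\tilde O(\kappa/\delta)$ rounds. Berg Thomsen, Taylor and Dieuleveut [6] determine its tight rate over all contractive compressors, which does not depend on $N$. EF-BV [7] gains from $N$ by changing the server's estimator, but it is not accelerated. Top-$K$ has better guarantees when features are rare [8], a structure we do not assume.

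### B. Acceleration and Implicit Momentum

DIANA [9] uses unbiased compression with control variates, and ADIANA [10] adds explicit acceleration. He, Huang and Yuan [11] sharpen the rate of ADIANA and prove it nearly optimal for independent unbiased compressors. Explicit acceleration has also been combined with contractive compression in NEOLITHIC [12] and with error feedback in [13]. The Markovian compressors of [14] use past index sets to make recent coordinates less likely, which is the opposite of our rule.

The closest idea is due to Mitliagkas et al. [15], who show that geometric staleness acts in expectation as heavy-ball momentum. Lin et al. [16] note that sparsification creates such staleness and take steps to suppress its effect. Heavy-ball momentum does not accelerate on general smooth strongly convex functions [17]. Tables of stale gradients also underlie SAG [18], and Lan and Zhou [19] accelerate such a method by explicit extrapolation.

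Our proofs borrow averaged tangent minorants from estimate sequences [20], the virtual iterate from [3], and the potential of linear coupling [21].

**Table I.** Communication rounds, up to constants and logarithms.

| Method | Explicit momentum | Rounds | At $N\ge\kappa$, $\delta=\kappa^{-1/2}$ |
|---|---|---|---|
| EF21 [5] | no | $\kappa/\delta$ | $\kappa^{3/2}$ |
| NEOLITHIC [12] | yes | $\sqrt\kappa/\delta$ | $\kappa$ |
| DIANA [9] | no | $1/\delta+\kappa+\kappa/(N\delta)$ | $\kappa$ |
| ADIANA [10], [11] | yes | $1/\delta+\sqrt\kappa+\sqrt{\kappa/N}/\delta$ | $\sqrt\kappa$ |
| **EF21 with Echo-$K$** (Theorem 1) | no | $1/\delta+\kappa\delta+\kappa/(N\delta)$ | $\sqrt\kappa$ |
| Top-$K$, Periodic-$K$ (Theorem 3) | no | at least $\kappa/\delta$ | at least $\kappa^{3/2}$ |

For $N\ge\kappa$ and $\delta\le\kappa^{-1/2}$, Echo-$K$ closes the whole gap between plain error feedback and ADIANA. For $N\ll\kappa$, ADIANA remains faster.

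## III. System Model and Preliminaries

This section describes the learning problem and the two forms of error feedback.

### A. Federated Learning

We write $\operatorname{avg}u^n$ or $\bar u$ for $\frac1N\sum_{n=1}^Nu^n$. The clients minimize $f=\operatorname{avg}f_n$ over $\mathbb R^d$. Let $x^*$ be the minimizer, and put $F(x)=f(x)-f(x^*)$ and $G_t^n=\nabla f_n(x_t)$. The server broadcasts $x_t$, and only uploads are counted. In the terminology of [1], these are the clients of one model prototype.

### B. Gradient Compression with Residual Accumulation

In round $t$, client $n$ selects at most $K_n$ coordinates. Let $S_t^n$ be the diagonal projection onto them.

*1) Classical form (EF).* This is the recursion of [1]–[3]. With $e_{-1}^n=0$ and a stochastic estimate $\hat G_t^n$ of $G_t^n$,

$$u_t^n=e_{t-1}^n+\hat G_t^n,\qquad e_t^n=(I-S_t^n)u_t^n,\qquad x_{t+1}=x_t-\eta\operatorname{avg}S_t^nu_t^n. \tag{1}$$

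*2) Increment form (EF21).* With $g_{-1}^n=G_0^n$,

$$u_t^n=G_t^n-g_{t-1}^n,\qquad g_t^n=g_{t-1}^n+S_t^nu_t^n,\qquad x_{t+1}=x_t-\eta\bar g_t. \tag{2}$$

This is residual accumulation applied to gradient increments. Uploading the initial gradients takes $\lceil d/\min_nK_n\rceil$ rounds, which does not affect our bounds.

In both forms the message is $S_t^nu_t^n$.

*3) Existing strategies.* Top-$K$ selects the $K$ entries of $u_t^n$ of largest magnitude. Random-$K$ selects $K$ entries uniformly. Periodic-$K$ sends each coordinate once in every cycle of $d/K$ rounds. We take its order within a cycle to be uniformly random and independent across clients and cycles.

## IV. Error Feedback with Echo Compression

This section defines the new strategy and states its convergence guarantees.

### A. The Echo-$K$ Strategy

Let $K_n\in[2,d]$ be even. For each $t\ge-1$, client $n$ draws a uniformly random set of $K_n/2$ coordinates, independently of everything else. Let $M_t^n$ be the projection onto this set. In round $t$ the client selects the union of its last two sets:

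$$I-S_t^n=(I-M_t^n)(I-M_{t-1}^n). \tag{3}$$

The budget holds in every round, and selection costs $O(K_n)$, as for Random-$K$. We put

$$q_n=\frac{K_n}{2d},\qquad q=\min_nq_n,\qquad \bar q=\operatorname{avg}q_n,$$

so that $\mathbb EM_t^n=q_nI$.

### B. Motivation for Repeating Coordinates

The following calculation is a heuristic and is not used in the proofs. Suppose that budgets are equal and that averaging over clients replaces every random projection by its mean.

Without repetition, (2) gives $\bar g_t=(1-q)\bar g_{t-1}+q\nabla f(x_t)$, which is the heavy-ball method. With repetition, let $\bar a_t$ be the server's estimate after only the repeated coordinates of round $t$ have been refreshed. Then

$$\bar a_t=(1-q)\bar a_{t-1}+q\nabla f(x_t),\qquad \bar g_t=(1-q)\bar a_t+q\nabla f(x_t).$$

Eliminating $\bar a_t$ gives

$$y_{t+1}=x_t-\eta q\nabla f(x_t),\qquad x_{t+1}=y_{t+1}+(1-q)(y_{t+1}-y_t).$$

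This is Nesterov's method with step $\eta q$ and momentum $1-q$. The theorems below treat finitely many clients and the dependence between $M_{t-1}^n$ and $x_t$.

### C. Convergence Analysis

**Assumption 1 (Smoothness and Convexity).** Each $f_n$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Theorem 1 (Acceleration of EF21).** *Under Assumption 1, run (2) with (3) and*

$$0<\eta L\le c\min\{1/\bar q,\;Nq\},\qquad c=10^{-6}. \tag{4}$$

*Then, for every $t\ge0$,*

$$\mathbb EF(x_t)\le\frac2{q^2}\Big(1-\frac{\min\{q,\eta\mu\}}{16}\Big)^tF(x_0).$$

*With the largest step in (4), $\mathbb EF(x_T)\le\epsilon F(x_0)$ holds after*

$$T=O\Big(\Big(\frac1q+\kappa\bar q+\frac\kappa{Nq}\Big)\log\frac1{q\epsilon}\Big)$$

*rounds.*

The step size does not depend on $\mu$, and the constants are not optimized. For a common budget $\delta=K/d=2q$ and $N_\kappa=\min\{N,\kappa\}$, the theorem has three consequences.

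- If $\delta\le N_\kappa^{-1/2}$, each client uploads $\tilde O(d\kappa/N_\kappa)$ coordinates in total. Uncompressed gradient descent uploads $\tilde O(d\kappa)$.
- If $\delta\asymp N_\kappa^{-1/2}$, the method takes $\tilde O(\kappa/\sqrt{N_\kappa})$ rounds. Relative to gradient descent, the message size and the number of rounds both fall by the order $\sqrt{N_\kappa}$.
- If moreover $N\ge\kappa$, it takes $\tilde O(\sqrt\kappa)$ rounds, as uncompressed Nesterov acceleration does, with a total upload of $\tilde O(d)$ per client.

For the classical form we allow stochastic gradients.

**Assumption 2 (Stochastic Gradients).** Given the history before round $t$, the errors $\hat G_t^n-G_t^n$ are independent across clients, have mean zero, and have second moment at most $\sigma^2$.

**Theorem 2 (Acceleration of Classical Residual Accumulation).** *There are absolute constants $c',C>0$ with the following property. Under Assumptions 1 and 2, run (1) with (3), a common budget, and*

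$$0<\eta L\le c'\min\{1/q,\;\sqrt N\,q\}.$$

*Put $\rho=\min\{q,\eta\mu\}/48$ and $\zeta^2=\operatorname{avg}\|\nabla f_n(x^*)\|^2$. Let $\tilde x_T$ be the average of $x_0,\dots,x_{T-1}$ with weights proportional to $(1-\rho)^{-t}$. Then*

$$\mathbb EF(\tilde x_T)\le\frac{4(1-\rho)^T}{\eta q^2}\|x_0-x^*\|^2+\frac{2\eta\sigma^2}N+\frac{C\eta^2L}N\Big(\frac{\zeta^2}{q^2}+\frac{\sigma^2}q\Big).$$

The standard analysis requires $\eta L=O(\delta)$ and has the last term without the factor $1/N$ [4]. When $\sigma=\zeta=0$, Theorem 2 gives $\tilde O(1/\delta+\kappa\delta+\kappa/(\sqrt N\delta))$ rounds. This is $\tilde O(\sqrt\kappa)$ for $N\ge\kappa^2$ and $\delta\asymp\kappa^{-1/2}$.

## V. Limits of Compression Strategies

We now show that the gain depends on the strategy. Fix $N$, $d$, $L$, one of the forms (1) and (2), and a strategy for each client. Gradients are exact.

Call $\eta$ **safe** if $\sum_t\mathbb E\|x_t-x^*\|^2<\infty$ for every $x_0$ and every problem that satisfies Assumption 1 for some $\mu>0$ and whose local losses have a common minimizer. A safe step may therefore depend on $L$, $N$ and $\delta$, but not on $\mu$. The proofs of Theorems 1 and 2 show that their steps are safe.

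**Theorem 3 (Step-Size and Round Lower Bounds).** *There are absolute constants $C,\delta_0>0$ such that the following hold for both forms and a common budget $\delta=K/d$. In (i) and (ii), $d/K$ is an integer and the remaining clients use arbitrary strategies.*

1. *(i) If $m\ge1$ clients use Top-$K$, every safe step satisfies $\eta L<2\delta N/m$.*
2. *(ii) If $m\ge1$ clients use Periodic-$K$ and $\delta\le\delta_0$, every safe step satisfies $\eta L\le C\delta N/m$.*
3. *(iii) If all clients use Echo-$K$ and $q\le1/10$, every safe step satisfies $\eta L<\min\{20/q,\,3Nq\}$.*
4. *(iv) For any strategies, any $\eta>0$ and any $\mu\in(0,L]$, some problem has $F(x_t)\ge F(x_0)/4>0$ for all $t\le1/(2\eta\mu)$.*

By (i), (ii) and (iv), a fraction $m/N$ of Top-$K$ or Periodic-$K$ clients forces $\Omega\big(\frac mN\cdot\frac\kappa\delta\big)$ rounds. Suppose that every client uses one of these two strategies and that $\delta\le\min\{\delta_0,N_\kappa^{-1/2}\}$. Changing to Echo-$K$ at the same budget then improves the worst-case complexity of EF21 by a factor $\tilde\Omega(\min\{N,\kappa\})$.

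By (iii) and Theorem 1, the safe steps of EF21 with Echo-$K$ extend exactly to the order $\min\{1/\delta,N\delta\}/L$. With (iv), neither $\kappa$-dependent term of its complexity can be improved by another safe step.

## VI. Conclusion

The timing of transmitted coordinates can decide whether error feedback is slower than gradient descent or as fast as Nesterov's method. With enough clients, sending each random coordinate twice attains the accelerated rate. Top-$K$ leaves the least error in each round, yet its worst-case rate does not improve with the number of clients. Echo-$K$ is therefore a natural addition to candidate sets such as that of [1].

These are worst-case results for convex losses and fixed strategy assignments. They do not cover nonconvex networks, a moving distillation teacher, or switching during training.

## References

[1] C. Liu, Y. Liu, C. Liu, X. Zhang, and P. Han, "Adaptive heterogeneous compression for resource-efficient federated knowledge distillation," arXiv:2608.15660, 2026.

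[2] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," *Interspeech*, 2014.

[3] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

[4] S. U. Stich, "On communication compression for distributed optimization on heterogeneous data," arXiv:2009.02388, 2020.

[5] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[6] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[7] L. Condat, K. Yi, and P. Richtárik, "EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization," *NeurIPS*, 2022.

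[8] P. Richtárik, E. Gasanov, and K. Burlachenko, "Error feedback shines when features are rare," arXiv:2305.15264, 2023.

[9] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

[10] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *ICML*, 2020.

[11] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297, 2023.

[12] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[13] T. Murata and T. Suzuki, "Accelerated sparsified SGD with error feedback," arXiv:1905.12224, 2019.

[14] A. Veprikov, V. Solodkin, M. Rudakov, P. Babkin, and A. Beznosikov, "Markovian compression: Looking to the past helps accelerate the future," arXiv:2601.05398, 2026.

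[15] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton*, 2016.

[16] Y. Lin, S. Han, H. Mao, Y. Wang, and W. J. Dally, "Deep gradient compression: Reducing the communication bandwidth for distributed training," *ICLR*, 2018.

[17] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[18] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, 2017.

[19] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM J. Optim.*, 2018.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," *ITCS*, 2017.

## Appendix

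Throughout, $\tau=\eta L/N$, and $M^n-q_n$ means $M^n-q_nI$. For a fixed vector $u$,

$$\mathbb E\|M^nu\|^2=q_n\|u\|^2,\qquad \mathbb E\|(M^n-q_n)u\|^2\le q_n\|u\|^2.$$

We also use that a nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$.

### A. Proof of Theorem 1

We first control a projection applied to a gradient that the same projection has influenced.

**Lemma 1 (Decoupling).** *Let $M^1,\dots,M^N$ be the independent projections of one round, and let $y,r^n,a^n$ be fixed vectors. Define*

$$X=y-\eta\operatorname{avg}(M^n-q_n)r^n,\qquad V^n=\nabla f_n(X)-a^n,\qquad \nu^n=(M^n-q_n)V^n.$$

*Put $R^n=\|r^n\|^2$ and $W^n=\mathbb E\|V^n\|^2$. Then, for all weights $w_n\ge0$,*

$$\begin{aligned}
&\text{(a)}\quad \mathbb E\|M^nV^n\|^2\le4q_nW^n+6q_n\tau^2R^n,\\
&\text{(b)}\quad \|\mathbb E\nu^n\|^2\le q_n^2\tau^2R^n,\\
&\text{(c)}\quad \mathbb E\|\operatorname{avg}w_n\nu^n\|^2\le\operatorname{avg}w_n^2q_n\big(4W^n/N+8\tau^2R^n\big).
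\end{aligned}$$

*Proof.* Let $X^{n}$ be $X$ with the $n$th summand deleted. Put $U^n=\nabla f_n(X^n)-a^n$ and $Y^n=V^n-U^n$. Then $U^n$ is independent of $M^n$, and smoothness gives

$$\mathbb E\|Y^n\|^2\le q_n\tau^2R^n,\qquad \mathbb E\|U^n\|^2\le2W^n+2q_n\tau^2R^n.$$

Part (a) follows from $\mathbb E\|M^nV^n\|^2\le2q_n\mathbb E\|U^n\|^2+2\mathbb E\|Y^n\|^2$.

For a unit vector $u$, independence and the Cauchy–Schwarz inequality give

$$\langle u,\mathbb E\nu^n\rangle=\mathbb E\langle(M^n-q_n)u,Y^n\rangle\le q_n\tau\sqrt{R^n}.$$

This proves (b).

For (c), let $n\ne k$, and let $X^{nk}$ be $X$ with both summands deleted. Put $Z^{nk}=\nabla f_n(X^n)-\nabla f_n(X^{nk})$. This vector is independent of $M^n$, and $\mathbb E\|Z^{nk}\|^2\le q_k\tau^2R^k$. The vectors $U^n-Z^{nk}$ and $U^k-Z^{kn}$ depend on neither $M^n$ nor $M^k$. Averaging over $M^k$ removes the first of them from the inner product below, and averaging over $M^n$ then removes the second:

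$$\begin{aligned}
\mathbb E\langle(M^n-q_n)U^n,(M^k-q_k)U^k\rangle
&=\mathbb E\langle(M^n-q_n)Z^{nk},(M^k-q_k)Z^{kn}\rangle\\
&\le q_nq_k\tau^2\sqrt{R^nR^k}.
\end{aligned}$$

Adding the diagonal terms gives

$$\mathbb E\|\operatorname{avg}w_n(M^n-q_n)U^n\|^2\le\operatorname{avg}w_n^2q_n(2W^n/N+3\tau^2R^n).$$

By Jensen's inequality, $\mathbb E\|\operatorname{avg}w_n(M^n-q_n)Y^n\|^2\le\operatorname{avg}w_n^2q_n\tau^2R^n$. Twice the sum of these two bounds is (c). ∎

*1) Reformulation of one round.* Put $a_t^n=g_{t-1}^n+M_{t-1}^n(G_t^n-g_{t-1}^n)$. By (2) and (3), $a_0^n=G_0^n$ and

$$g_t^n=a_t^n+M_t^n(G_t^n-a_t^n),\qquad a_{t+1}^n=a_t^n+M_t^n(G_{t+1}^n-a_t^n). \tag{5}$$

Let $\mathbb E_t$ condition on the projections drawn before round $t$. These determine $x_t$ and $a_t^n$. Omitting the time index, define

$$r^n=G_t^n-a_t^n,\qquad \xi=\operatorname{avg}(M_t^n-q_n)r^n,\qquad v=\bar g_t,$$

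$$\nu^n=(M_t^n-q_n)(G_{t+1}^n-a_t^n),\qquad b^n=\mathbb E_t\nu^n.$$

Then $v=\mathbb E_tv+\xi$, so Lemma 1 applies conditionally with $X=x_{t+1}$.

Put $Q^n=\mathbb E\|r^n\|^2+\mathbb E\|G_{t+1}^n-a_t^n\|^2$. Multiplying the two bounds in (4) gives $N\tau^2\le c^2q/\bar q$. By (b) and the Cauchy–Schwarz inequality,

$$\|\operatorname{avg}w_nb^n\|^2\le\tau^2\bar q\operatorname{avg}w_n^2q_n\|r^n\|^2.$$

Together with (c) and independence across clients, this yields

$$\begin{aligned}
\mathbb E\|\operatorname{avg}w_n\nu^n\|^2&\le\tfrac4N\operatorname{avg}w_n^2q_nQ^n,\\
\tfrac1q\mathbb E\|\operatorname{avg}w_nb^n\|^2&\le\tfrac1N\operatorname{avg}w_n^2q_nQ^n,\\
\mathbb E\|\xi\|^2&\le\tfrac1N\operatorname{avg}q_nQ^n.
\end{aligned} \tag{6}$$

*2) Affine minorants.* Let $\ell_{-1}^n$ be the tangent plane of $f_n$ at $x_0$, and set

$$\ell_t^n(x)=(1-q_n)\ell_{t-1}^n(x)+q_n\big[f_n(x_t)+\langle G_t^n,x-x_t\rangle\big].$$

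Then $\ell_t^n\le f_n$, and its slope satisfies $p_t^n=(1-q_n)p_{t-1}^n+q_nG_t^n$. Define

$$D_t^n=f_n(x_t)-\ell_{t-1}^n(x_t),\qquad s^n=G_{t+1}^n-p_t^n,\qquad \psi_t^n=a_t^n-p_t^n.$$

We have $D_0^n=0$ and $\psi_0^n=0$. Since $f_n-\ell_{t-1}^n$ is nonnegative and $L$-smooth,

$$\|G_t^n-p_{t-1}^n\|^2\le2LD_t^n. \tag{7}$$

The next lemma shows that the deviations $\psi_t^n$ average out across clients. Put $\hat D^n=\mathbb E[D_t^n+D_{t+1}^n]$, and define deterministic sequences by

$$H_0^n=0,\qquad H_{t+1}^n=(1-q_n/4)H_t^n+q_nL\hat D^n. \tag{8}$$

**Lemma 2 (Fluctuation Bound).** *For all $t$ and all weights $w_n\ge0$,*

$$Q^n\le4L\hat D^n+56H_t^n,\qquad \mathbb E\|\operatorname{avg}w_n\psi_t^n\|^2\le\frac{400}N\operatorname{avg}w_n^2H_t^n.$$

*Proof.* Put $A_t=\mathbb E\|\psi_t^n\|^2$. We have

$$r^n=(1-q_n)(G_t^n-p_{t-1}^n)-\psi_t^n,\qquad G_{t+1}^n-a_t^n=s^n-\psi_t^n.$$

So (7) gives

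$$\mathbb E\|r^n\|^2\le4L\,\mathbb ED_t^n+2A_t,\qquad Q^n\le4L\hat D^n+4A_t.$$

By (5),

$$\psi_{t+1}^n=(I-M_t^n)(\psi_t^n-q_ns^n)+(1-q_n)M_t^ns^n,$$

and the two terms are orthogonal. Apply Young's inequality to the first term. Apply Lemma 1(a), with $a^n=p_t^n$, to the second. This gives

$$\begin{aligned}
A_{t+1}&\le(1+\tfrac{q_n}2)(1-q_n)A_t+7q_n\mathbb E\|s^n\|^2+6q_n\tau^2\mathbb E\|r^n\|^2\\
&\le(1-q_n/4)A_t+14q_nL\hat D^n.
\end{aligned}$$

Hence $A_t\le14H_t^n$, which proves the first claim.

We prove the second claim by induction on $t$, for all weights simultaneously. It is trivial at $t=0$. By (5), $\psi_{t+1}^n=(1-q_n)\psi_t^n+\nu^n$. In the expected cross term, $\nu^n$ can be replaced by $b^n$. Young's inequality and (6) then give

$$\mathbb E\|\operatorname{avg}w_n\psi_{t+1}^n\|^2\le(1+q)\mathbb E\|\operatorname{avg}w_n(1-q_n)\psi_t^n\|^2+\tfrac5N\operatorname{avg}w_n^2q_nQ^n.$$

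Use the induction hypothesis with weights $w_n(1-q_n)$, and note that $(1+q)(1-q_n)^2\le1-q_n$. The right side is at most

$$\tfrac1N\operatorname{avg}w_n^2\big[(400-120q_n)H_t^n+20q_nL\hat D^n\big]\le\tfrac{400}N\operatorname{avg}w_n^2H_{t+1}^n.\qquad∎$$

We now prove the theorem.

*3) Energy inequality.* Put $\Delta^n=G_{t+1}^n-G_t^n$ and

$$B^n=f_n(x_t)-f_n(x_{t+1})-\langle G_{t+1}^n,x_t-x_{t+1}\rangle\ge\frac{\|\Delta^n\|^2}{2L}.$$

Since $\ell_t^n(x_t)=f_n(x_t)-(1-q_n)D_t^n$ and $x_{t+1}=x_t-\eta v$,

$$D_{t+1}^n=(1-q_n)D_t^n-\eta\langle s^n,v\rangle-B^n. \tag{9}$$

We combine this with the identity

$$\tfrac12\|\bar a_{t+1}\|^2-\tfrac12\|\bar a_t\|^2=\langle\bar a_{t+1}-\bar a_t,v\rangle+\tfrac12\|\bar a_{t+1}-v\|^2-\tfrac12\|\bar a_t-v\|^2. \tag{10}$$

By (5),

$$\bar a_{t+1}-\bar a_t=\operatorname{avg}q_n(s^n-\psi_t^n)+\bar\nu,\qquad \bar a_{t+1}-v=\operatorname{avg}q_n\Delta^n+\bar\nu-\xi.$$

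The second formula is where repetition matters, because its main term involves only the change of the gradients over one round. It implies

$$\tfrac12\|\bar a_{t+1}-v\|^2\le2L\bar q\operatorname{avg}q_nB^n+2\|\bar\nu\|^2+2\|\xi\|^2.$$

We also have $\mathbb E\langle\bar\nu,v\rangle=\mathbb E\langle\bar b,v\rangle+\mathbb E\langle\bar\nu,\xi\rangle$ and

$$\langle\bar b-\operatorname{avg}q_n\psi_t^n,v\rangle\le\tfrac q4\|v\|^2+\tfrac2q\|\bar b\|^2+\tfrac2q\|\operatorname{avg}q_n\psi_t^n\|^2.$$

Let $\Theta_t=\frac\eta2\|\bar a_t\|^2+\operatorname{avg}q_nD_t^n$. Add $\eta$ times (10) to the average of $q_n$ times (9). The terms containing $s^n$ cancel. The terms containing $B^n$ have a nonpositive sum, because $2\eta L\bar q\le1$. With (6), we obtain

$$\begin{aligned}
\mathbb E\Theta_{t+1}\le{}&\mathbb E\Big[\Theta_t-\operatorname{avg}q_n^2D_t^n-\tfrac\eta2\|\bar a_t-v\|^2+\tfrac{\eta q}4\|v\|^2+\tfrac{2\eta}q\|\operatorname{avg}q_n\psi_t^n\|^2\Big]\\
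&+\tfrac{15\eta}N\operatorname{avg}q_nQ^n.
\end{aligned} \tag{11}$$

Next let $\Lambda_t=F(x_t)-\bar D_t=\bar\ell_{t-1}(x_t)-f(x^*)$. Then

$$\begin{aligned}
\Lambda_{t+1}&=\Lambda_t+\operatorname{avg}q_nD_t^n-\eta\langle\bar p_t,v\rangle\\
&\le\Lambda_t+\operatorname{avg}q_nD_t^n-\tfrac\eta2\|\bar p_t\|^2-\tfrac\eta2\|v\|^2+\eta\|\bar a_t-v\|^2+\eta\|\bar\psi_t\|^2.
\end{aligned} \tag{12}$$

Add $q/2$ times (12) to (11). Then apply Lemma 2, using $q\le q_n$ and $\eta/(Nq)\le c/L$:

$$\begin{aligned}
\mathbb E\big[\Theta_{t+1}+\tfrac q2\Lambda_{t+1}\big]\le{}&\mathbb E\Big[\Theta_t+\tfrac q2\Lambda_t-\tfrac12\operatorname{avg}q_n^2D_t^n-\tfrac{\eta q}4\|\bar p_t\|^2\Big]\\
&+\tfrac cL\operatorname{avg}q_n^2\big(1840H_t^n+60L\hat D^n\big).
\end{aligned} \tag{13}$$

*4) Contraction.* Define

$$\Phi_t=\mathbb E\Big[\Theta_t+\tfrac q2\Lambda_t-\tfrac18\operatorname{avg}q_n^2D_t^n\Big]+\frac1{10L}\operatorname{avg}q_nH_t^n.$$

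Since $q_n-q/2-q_n^2/8\ge0$, we have $\Phi_t\ge\frac q2\mathbb EF(x_t)$. Since $\frac1{10}+60c\le\frac18$ and $1840c\le\frac1{80}$, (8) and (13) give

$$\Phi_t-\Phi_{t+1}\ge\tfrac{\eta q}4\mathbb E\|\bar p_t\|^2+\tfrac14\operatorname{avg}q_n^2\mathbb ED_t^n+\frac1{80L}\operatorname{avg}q_n^2H_t^n. \tag{14}$$

From $\bar\ell_t(x^*)\le f(x^*)$ and strong convexity,

$$\Lambda_t\le\langle\bar p_t,x_t-x^*\rangle\le\|\bar p_t\|^2/\mu+F(x_t)/2.$$

Hence $\Lambda_t\le\bar D_t+2\|\bar p_t\|^2/\mu$. Using also $\frac12\|\bar a_t\|^2\le\|\bar p_t\|^2+\|\bar\psi_t\|^2$ and Lemma 2,

$$\Phi_t\le\Big(\eta+\frac q\mu\Big)\mathbb E\|\bar p_t\|^2+\tfrac32\operatorname{avg}q_n\mathbb ED_t^n+\frac1{5L}\operatorname{avg}q_nH_t^n. \tag{15}$$

Comparing (14) and (15) term by term gives

$$\Phi_{t+1}\le\big(1-\min\{q,\eta\mu\}/16\big)\Phi_t.$$

Finally, $\Phi_0=\frac\eta2\|\nabla f(x_0)\|^2+\frac q2F(x_0)\le(\eta L+\frac q2)F(x_0)\le F(x_0)/q$. ∎

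### B. Proof of Theorem 2

Put $\beta=1-q\ge\frac12$, $r_{-1}^n=0$ and $r_t^n=(I-M_{t-1}^n)u_t^n$. Then

$$e_t^n=(I-M_t^n)r_t^n,\qquad r_t^n=(I-M_{t-1}^n)(r_{t-1}^n+\hat G_t^n). \tag{16}$$

Define $z_t=x_t-\eta\bar e_{t-1}$ and $y_t=z_t+\eta\bar r_{t-1}$. Substitution in (1) gives

$$z_{t+1}=z_t-\eta\operatorname{avg}\hat G_t^n,\qquad y_{t+1}=x_t-\eta\operatorname{avg}M_{t-1}^n\hat G_t^n,\qquad x_t=\hat x-\eta\xi,$$

where $\hat x=\beta y_t+qz_t$ and $\xi=\operatorname{avg}(M_{t-1}^n-q)r_{t-1}^n$.

Fix $t$. Condition on the stochastic gradients up to round $t-1$ and the projections up to round $t-2$. This fixes $y=y_t$, $z=z_t$ and $r_{t-1}^n$. Write

$$x=x_t,\qquad G=\nabla f(x),\qquad \chi=\operatorname{avg}(M_{t-1}^n-q)G_t^n,\qquad b=\mathbb E\chi,$$

$$R=\operatorname{avg}\|r_{t-1}^n\|^2,\qquad W=\operatorname{avg}\mathbb E\|G_t^n\|^2\le4L\,\mathbb EF(x)+2\zeta^2.$$

Put $Q=R+W$ and $\Gamma=\eta^3L(Q+\sigma^2/q)/N$. All implied constants below are absolute.

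We take $c'\le1/8$, so $N\tau^2\le1/64$. Independence and Lemma 1 with $a^n=0$ give

$$\mathbb E\|\xi\|^2\le qQ/N,\qquad \mathbb E\|\chi\|^2\le4qQ/N,\qquad \|b\|^2\le q^2\tau^2Q. \tag{17}$$

Since $\mathbb E\xi=0$ and $\|G-\nabla f(\hat x)\|\le\eta L\|\xi\|$, we have $\eta^2|\mathbb E\langle G,\xi\rangle|\le q\Gamma$. Since $q(y-z)=y-x-\eta\xi$, convexity gives

$$J:=\eta\,\mathbb E\langle G,y-z\rangle\le\frac\eta q\big(F(y)-\mathbb EF(x)\big)+\Gamma. \tag{18}$$

*1) Three one-step bounds.* First, $z-x^*=(x-x^*)+\eta\xi-\beta(y-z)$. Therefore

$$\mathbb E\|z_{t+1}-x^*\|^2\le\|z-x^*\|^2-2\eta\mathbb EF(x)+2\beta J+\eta^2\mathbb E\|G\|^2+2\Gamma+\frac{\eta^2\sigma^2}N. \tag{19}$$

Second, by (16), $y_{t+1}-z_{t+1}$ equals $\beta(y-z+\eta G)-\eta(\xi+\chi)$ plus a noise term. Given the projections, this term has mean zero and second moment at most $\eta^2\sigma^2/N$. Expand the square and use

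$$-2\beta\eta\langle y-z,b\rangle\le q\beta\|y-z\|^2+\eta^2\|b\|^2/q,\qquad -2\beta\langle G,\xi+\chi\rangle\le\|G\|^2+\|\xi+\chi\|^2.$$

With (17), this gives

$$\mathbb E\|y_{t+1}-z_{t+1}\|^2\le\beta\|y-z\|^2+2\beta^2J+2\eta^2\mathbb E\|G\|^2+O\Big(\frac q{\eta L}\Gamma\Big). \tag{20}$$

Third, smoothness gives

$$\mathbb EF(y_{t+1})\le\mathbb EF(x)-\eta q(1-\eta qL)\mathbb E\|G\|^2-\eta\mathbb E\langle G,\chi\rangle+\eta^2L\big(\mathbb E\|\chi\|^2+\sigma^2/N\big).$$

Here $\mathbb E\langle G,\chi\rangle=\mathbb E\langle G,b\rangle+\mathbb E\langle G-\nabla f(\hat x),\chi-b\rangle$, so

$$|\mathbb E\langle G,\chi\rangle|\le\tfrac q8\mathbb E\|G\|^2+2\|b\|^2/q+2\eta LqQ/N.$$

Using $\eta qL\le1/8$ and $\tau\le1$, we obtain

$$\frac\eta q\mathbb EF(y_{t+1})\le\frac\eta q\mathbb EF(x)-\frac34\eta^2\mathbb E\|G\|^2+O(\Gamma). \tag{21}$$

*2) Potential.* Put $\theta=\min\{1,\eta L/q\}/16$ and $k=2\beta+2\theta\beta^2+q$. Then $k\in[\frac32,3]$. Define

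$$V_t=\|z_t-x^*\|^2+\theta\|y_t-z_t\|^2+\frac{k\eta}qF(y_t).$$

Add (19), $\theta$ times (20) and $k$ times (21), and substitute (18). The coefficient of $\mathbb E\|G\|^2$ is nonpositive, because $1+2\theta\le\frac98\le\frac34k$. Thus, for an absolute constant $C_1$,

$$\mathbb EV_{t+1}\le V_t-\theta q\|y-z\|^2-\eta F(y)-\eta\mathbb EF(x)+C_1\Gamma+\frac{\eta^2\sigma^2}N.$$

Strong convexity gives $V_t\le3\|y-z\|^2+(4/\mu+3\eta/q)F(y)$. Consequently $\theta q\|y-z\|^2+\eta F(y)\ge\rho V_t$.

By (16) and Young's inequality,

$$\mathbb E\operatorname{avg}\|r_t^n\|^2\le(1-q/2)R+3W/q+\sigma^2.$$

Let $\Phi_t$ be the unconditional expectation of $V_t+\frac{4C_1\eta^3L}{qN}\operatorname{avg}\|r_{t-1}^n\|^2$. In the resulting recursion, the residual term contracts by the factor $1-q/4$. The coefficient of $W$ is at most $13C_1\eta^3L/(q^2N)$. Choose $c'$ so that $52C_1c'^2\le\frac12$. The bound on $W$ then gives

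$$\Phi_{t+1}\le(1-\rho)\Phi_t-\frac\eta2\mathbb EF(x_t)+\frac{\eta^2\sigma^2}N+O\Big(\frac{\eta^3L}N\Big(\frac{\zeta^2}{q^2}+\frac{\sigma^2}q\Big)\Big).$$

Multiply by $(1-\rho)^{-t-1}$ and sum over $t<T$. The weights sum to at least $(1-\rho)^{-T}$, and $\Phi_0\le2q^{-2}\|x_0-x^*\|^2$. Convexity of $F$ completes the proof. ∎

### C. Proof of Theorem 3

In (i) and (ii), let $P=d/K$. A client with $f_n=0$ sends only zeros, whatever its strategy.

*1) Proof of (i).* Suppose $\eta L\ge2\delta N/m$, and put $\lambda=2/(\eta P)$. Split the coordinates into $P$ blocks of size $K$, and let

$$f(x)=\sum_{j=1}^P\ \sum_{i\in\text{block }j}\varphi_j(x_i).$$

Each $\varphi_j'$ will be continuous and piecewise linear with slopes in $(0,\lambda]$, and $\varphi_j'(s)=\lambda s$ for $s\le1/\lambda$.

Give the Top-$K$ clients the loss $(N/m)f$, which is $L$-smooth, and give the others zero. The system then behaves as one client with loss $f$. Since $\eta P=2/\lambda$, applying the derivative $\pm1$ for $P$ rounds takes $\pm1/\lambda$ to $\mp1/\lambda$. We make Top-$K$ select the blocks cyclically and enter this orbit.

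*EF21.* Choose $1>\theta_1>\dots>\theta_P>1-1/P$, and put $\gamma_j=1+2j\theta_j/P$. Give $\varphi_j'$ the slope $\lambda\theta_j/\gamma_j$ beyond $1/\lambda$. Start block $j$ at $1/\lambda+\eta j\gamma_j$, where its derivative is $\gamma_j$. The message in round $0$ is zero.

Consider round $j\in\{1,\dots,P\}$, and assume that each block $i<j$ was selected in round $i$.

- A block $i\ge j$ has entries of magnitude $2j\theta_i/P$ in $u_j$.
- A block $i<j$ has entries of magnitude $2(j-i)/P<2j\theta_j/P$.

So block $j$ is selected, and it is at $1/\lambda$ at that moment. After round $P$, a block last selected $k\le P$ rounds earlier has entries of magnitude $2k/P$. The cyclic order therefore persists, and in every round some block is at $\pm1/\lambda$.

*EF.* Choose $2+1/P>\gamma_1>\dots>\gamma_P>2$, and put $\gamma_j'=(1-\frac j{2P})\gamma_j$. Then $2>\gamma_1'>\dots>\gamma_P'>1$. Give $\varphi_j'$ the slope $\lambda/2$ on $[1/\lambda,(2\gamma_j'-1)/\lambda]$ and the slope $\lambda/4$ beyond. Start block $j$ where its derivative is $\gamma_j$.

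Under cyclic selection, the first message of block $j$ contains $j$ gradients and moves it to $(2\gamma_j'-1)/\lambda$. The second moves it to $-1/\lambda$. The derivative magnitudes at successive selections form the nonincreasing sequence

$$\gamma_1,\dots,\gamma_P,\gamma_1',\dots,\gamma_P',1,1,\dots.$$

An entry of $u_t$ equals its current derivative times the number of accumulated gradients. The block that is due maximizes both factors in magnitude, and it exceeds each other block strictly in at least one of them. Hence Top-$K$ does select cyclically.

In both forms $x_t\not\to0$, so $\eta$ is not safe.

*2) A scalar recursion.* For (ii) and (iii), give $k$ active clients the loss $\frac{N\lambda}{2k}\|x\|^2$ and the others zero. This is admissible when $N\lambda/k\le L$. Follow one coordinate, started at $1$. Let $s_n(t)$ be the last round up to $t$ in which active client $n$ selected it, or $-1$ if there is none. Both forms reduce to

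$$X_{t+1}=X_t-\eta\lambda h_t,\qquad h_t=\frac1k\sum_{n\text{ active}}X_{s_n(t)},\qquad X_{-1}=1. \tag{22}$$

For EF21, take $X_t=x_t$, so $X_0=1$.

For EF, take $X_t=z_{t+1}$, where $z_t=x_t-\eta\bar e_{t-1}$. Then $z_{t+1}=z_t-\eta\lambda x_t$ and $\eta e_t^n=\frac Nk(z_{s_n(t)+1}-z_{t+1})$. Hence $h_t=x_{t+1}$ and $X_0=1-\eta\lambda$.

In either form, safety implies $\sum_t\mathbb Eh_t^2<\infty$. When $k=1$, consecutive selections $j$ rounds apart multiply $h$ by $1-\eta\lambda j$.

*3) Proof of (ii).* Put $\omega=3\pi/2$. Suppose $\eta L\ge\omega^2\delta N/m$, and activate the $m$ Periodic-$K$ clients with $\eta\lambda P=\omega^2$.

One cycle acts linearly on $X$ and the $m$ stored values. Its random coefficients are independent of the past, and their law is invariant under permutations of the clients. Thus the mean of $(X_{jP},h_{jP-1})$ evolves by a fixed $2\times2$ matrix $A_{m,P}$.

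To find the limit of this matrix, start a cycle at $X^0$ with every stored value equal to $h^0$. Rescale time by $1/P$ and interpolate $X$ linearly. If $\pi_m$ is the empirical law of the rescaled selection times, (22) becomes

$$X(s)=X^0-\omega^2\int_0^sh(u)\,du,\qquad h(s)=h^0+\int_{[0,s]}\big(X(u)-h^0\big)\,d\pi_m(u).$$

Since $h$ is an average of $h^0$ and earlier values of $X$, both functions are bounded by $e^{\omega^2}\max\{|X^0|,|h^0|\}$. In particular, $X$ is uniformly Lipschitz.

As $m,P\to\infty$, $\pi_m$ converges weakly to the uniform law, in probability. By the Arzelà–Ascoli theorem and uniqueness, the endpoint values converge in probability to those of $X'=-\omega^2h$, $h'=X-h^0$. The solution is

$$X(s)=h^0+(X^0-h^0)\cos\omega s-\omega h^0\sin\omega s,\qquad h=-X'/\omega^2.$$

Bounded convergence gives

$$A_{m,P}\longrightarrow\begin{pmatrix}0&1+\omega\\-1/\omega&1/\omega\end{pmatrix}.$$

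The limit has nonreal eigenvalues of squared modulus $1+1/\omega>1$. So there are absolute constants $m_0$ and $P_0\ge7$ such that $A_{m,P}$ has nonreal eigenvalues outside the unit circle whenever $m\ge m_0$ and $P\ge P_0$. Each component of every nonzero real orbit of such a matrix is unbounded. Hence $\mathbb Eh_{jP-1}$ is unbounded, and $\eta$ is not safe.

It remains to treat $m<m_0$. Suppose $\eta L\ge6N\delta$, and activate one Periodic-$K$ client with $\eta\lambda=6/P<1$. With probability at least $2^{-j}/P$, it selects the coordinate in round $0$ and at an offset of at most $(P-1)/2$ in each of the next $j$ cycles. On this event $h_0\ne0$, and every gap is at least $P/2$. Each selection therefore at least doubles $|h|$. Thus $\mathbb Eh_t^2$ is unbounded, and safety requires $\eta L<6N\delta\le6m_0\delta N/m$.

Taking $\delta_0=1/P_0$ and $C=\max\{\omega^2,6m_0\}$ proves (ii).

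*4) Proof of (iii).* Suppose first that $\eta L\ge3Nq$. Activate one client with $\eta\lambda=3q$. Let $T_1<T_2<\cdots$ be the rounds $t$ for which $M_{t-1}$ contains the coordinate. Work on the event $T_1=0$, where $h_0\ne0$.

The gaps $\gamma=T_{i+1}-T_i$ are independent geometric variables with variance $(1-q)/q^2$. Across one gap, $h$ is multiplied by $(1-3q(\gamma-1))(1-3q)$. The second moment of this factor is at least its variance,

$$9(1-q)(1-3q)^2>1.$$

Hence $\sum_t\mathbb Eh_t^2\ge\sum_i\mathbb Eh_{T_i}^2=\infty$. This proves (iii) when $Nq<1$.

Now suppose $Nq\ge1$ and $\eta L\ge20/q$. Activate all clients with $\lambda=L$. Let $t_0=1$ for EF21 and $t_0=0$ for EF. Then $X_{t_0}=1-\eta L$, and all earlier values equal $1$. Let $\theta_t$ be the fraction of clients that select the coordinate in round $t$. By (22), for $t\ge t_0$,

$$X_{t+1}=2X_t-X_{t-1}-\eta L\theta_t(X_t-\tilde X_t),$$

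where $\tilde X_t$ is an average of earlier values. If $|X_t|\ge2\max_{s<t}|X_s|$ and $\theta_t\ge q/2$, it follows that

$$|X_{t+1}|\ge\big(5-2-\tfrac12\big)|X_t|\ge2|X_t|.$$

The number of fresh draws containing the coordinate is binomial, with median at least $\lfloor Nq\rfloor\ge Nq/2$. These counts are independent across rounds. So $|X|$ at least doubles in each of $j$ consecutive rounds from $t_0$ with probability at least $2^{-j}$. Since $h_t=(X_t-X_{t+1})/(\eta L)$, the sequence $\mathbb Eh_t^2$ is unbounded, and $\eta$ is not safe.

*5) Proof of (iv).* Take $f_n(x)=\frac\mu2\|x\|^2$ for all $n$, and $x_0=(1,\dots,1)$. While the iterates lie in $[0,1]^d$, every gradient entry lies in $[0,\mu]$. In either form, each coordinate then decreases, by at most $\eta\mu t$ in total over $t$ rounds. By induction, $x_t\in[\frac12,1]^d$ for $t\le1/(2\eta\mu)$. Therefore $F(x_t)\ge F(x_0)/4$. ∎
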